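# The Price of Visiting Each Target Once in Minimax Mobile Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single mobile sensor travels over a network and estimates the states of its nodes, aiming to minimize the largest long-run error variance, with linear weights. We ask how much is lost by observing each target only once per cycle. For scalar random-walk targets with equal weighted process noise, the best such cycle costs at most $(1+\sqrt5)/2$ times the optimum over all policies, on every network and for arbitrary measurement noise. This constant is sharp, even for identical targets in the plane. If the weighted noise intensities differ by a factor $\kappa$, the sharp constant is $(\kappa+\sqrt{\kappa^2+4})/2$. We also determine the worst case for unstable scalar targets with common dynamics. The guarantees follow from a new inequality that constrains every policy, periodic or not, when the targets are scalar and not stable.

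## I. INTRODUCTION

When a vehicle inspects a structure or tracks an environmental field, it must divide its time between traveling and measuring. Both activities compete with the growth of uncertainty at the locations that it is not watching. A persistent monitoring policy therefore consists of a visiting sequence and a dwelling time for each visit. The simplest choice is to repeat a Traveling Salesman Problem (TSP) tour and stop once at every target.

Pinto, Andersson, Hendrickx and Cassandras [1] studied this choice for Kalman–Bucy estimation with a minimax cost. They showed that the TSP tour is the best single-visit sequence and gave an inexpensive scheme for its dwelling times. Later work with Welikala [2] proved that the resulting cost is unimodal in the period for scalar targets, and added revisits through a greedy search. To our knowledge, it has not been determined how much revisits can gain in this model.

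Two limiting models suggest that the gain might be small. If measurements are instantaneous and perfect, the cost is a latency, and for equal weights the TSP tour is optimal among all walks [4], [5]. For unequal weights the tour can lose a factor linear in the number of targets, and logarithmic approximations are available [5]. Recent work on latency extends the theory to several robots [6], [7], [8], but includes no sensing time. If instead travel is instantaneous, Le Ny, Feron and Dahleh [3] showed, for an average cost, that rapid periodic switching approaches a lower bound obtained by averaging the filter equations.

In this paper, both travel and sensing take time. We prove that, for scalar targets that are not stable, the constraints coming from the two limiting models *add* (Prop. 1). The sum is not obtained by bounding travel and sensing separately, because the travel bound alone is false once the agent can dwell. From this inequality we derive the exact price of the single-visit restriction. For random walks with equal weighted process noise it is the golden ratio, and Prop. 3 gives the sharp constant for every spread of the noise intensities. For unstable targets with common dynamics it grows linearly with an instability parameter (Prop. 4). The networks that approach these constants have a growing number of targets.

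Section II sets up the model, and Section III proves the inequality. Section IV applies it to single-visit cycles and constructs the extremal networks. Section V evaluates the bounds, and Section VI concludes.

## II. PROBLEM FORMULATION

We use the model of [1]. There are $M\ge2$ targets at the nodes of a connected undirected graph with positive travel times. We write $D$ for the length of the shortest closed walk through all the nodes. A policy is an infinite walk together with a finite, nonnegative dwelling time for each visit. It need not be periodic.

Let $\eta_i(t)=1$ while the agent dwells at target $i$, and $\eta_i(t)=0$ otherwise. The error variance of the Kalman–Bucy filter satisfies
$$\dot\Omega_i=2A_i\Omega_i+Q_i-\eta_iG_i\Omega_i^2, \tag{1}$$
where $A_i$ is the drift coefficient, $Q_i$ is the process noise intensity, and $G_i=H_i^2/R_i$ is the precision of the measurement.

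**Assumption 1.** All targets are scalar, with $A_i\ge0$, $Q_i>0$ and $G_i>0$.

A target with $A_i=0$ is called a *random walk*. Given weights $\alpha_i>0$, the cost of a policy is
$$J=\max_i\ \limsup_{t\to\infty}\ \alpha_i\Omega_i(t).$$
Replacing $(\Omega_i,Q_i,G_i)$ by $(\alpha_i\Omega_i,\alpha_iQ_i,G_i/\alpha_i)$ preserves (1). We thus take $\alpha_i=1$, so that $Q_i$ denotes the weighted intensity from now on.

### A. Single-Visit Policies

A *single-visit policy* is a periodic policy that dwells at each target exactly once per period. As in [1], it may pass through a node at other times without stopping. Let $J_1$ be the infimum of the cost over these policies, and $J^*$ the infimum over all policies. Our subject is the ratio $J_1/J^*$.

### B. Growth Time and Sensing Share

For $p>0$, define
$$L_i(p)=\int_0^p\frac{ds}{2A_is+Q_i},\qquad \rho_i(p)=\frac{2A_ip+Q_i}{G_ip^2}.$$
The increasing function $L_i$ gives the time that an unobserved variance takes to grow from $0$ to $p$. The decreasing function $\rho_i$ gives the share of sensing time needed to hold the variance at $p$. By (1),
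$$\frac{d}{dt}L_i(\Omega_i)\le1,\qquad \frac1{G_i}\frac{d}{dt}\frac1{\Omega_i}=\eta_i-\rho_i(\Omega_i), \tag{2}$$
with equality in the first relation when $\eta_i=0$. Moreover,
$$\int_B^P\rho_i\,dL_i=\frac1{G_i}\Big(\frac1B-\frac1P\Big). \tag{3}$$

## III. PROPERTIES OF AN ARBITRARY POLICY

Suppose that a policy keeps each $\Omega_i$ below a level $P_i$. Averaging the second relation in (2), as in [3], gives $\sum_i\rho_i(P_i)\le1$. The latency argument of [4], [5] gives $D/\max_iL_i(P_i)\le1$. We will show that the sum of these two quantities is also at most one.

In Lemmas 1–3 we fix a policy and levels such that
$$0<\inf_{t\ge0}\Omega_i(t),\qquad \sup_{t\ge0}\Omega_i(t)\le P_i,\qquad \max_iL_i(P_i)=1. \tag{4}$$

### A. The Slack of a Target

The *slack* of target $i$ is
$$z_i(t)=L_i(P_i)-L_i(\Omega_i(t))\in[0,1).$$
It is the time for which the target can still be left alone. It decreases at rate at most one, and at rate exactly one while the target is unobserved. In particular, every target is observed during every open interval of length one.

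Let $r_i=\rho_i(P_i)$. For $0\le z<L_i(P_i)$, let $p$ be the variance with slack $z$, and put
$$f_i(z)=\frac{\rho_i(p)}{r_i},\qquad I_i(z)=\frac{1}{G_ir_i}\Big(\frac1p-\frac1{P_i}\Big).$$
Then $f_i(0)=1$ and $I_i(0)=0$, and (3) gives $I_i'=f_i$. The second relation in (2) becomes
$$\eta_i=r_i\Big(f_i(z_i)+\frac{d}{dt}I_i(z_i)\Big). \tag{5}$$
In the language of inventory control, $I_i$ is a stock of information and $f_i$ is the rate at which it is consumed. The first lemma says that a larger stock is consumed faster.

**Lemma 1.** The function $(1-z)^2f_i(z)$ is nondecreasing. Consequently, $f_i$ is nondecreasing, and
$$f_i(z)\ge1+2z,\qquad I_i(z)\ge\frac z{1-z},\qquad f_i(z)\ge1+I_i(z). \tag{6}$$

*Proof.* Put $x=L_i(p)=L_i(P_i)-z$. Solving for $p$ gives
$$G_i\rho_i(p)=\frac{A_i^2}{Q_i\sinh^2(A_ix)},$$
which is read as $1/(Q_ix^2)$ when $A_i=0$. Hence $x^2f_i$ is nondecreasing in $z$. So is $(1-z)/x$, because $L_i(P_i)\le1$. This proves the first claim.

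It follows that $f_i(z)\ge(1-z)^{-2}$, which gives the first two inequalities in (6). For $s\le z$ we also have $f_i(s)\le(1-z)^2f_i(z)/(1-s)^2$. Taking $s=0$ gives $1\le(1-z)^2f_i(z)$, and integrating gives $I_i(z)\le z(1-z)f_i(z)$. Their sum yields the third inequality. ∎

### B. Windows That Contain a Tour

Call an instant $a$ *good* if the agent travels for a total time of at least $D$ during $[a,a+1]$. The set of good instants is closed. Part (i) below is the classical latency argument [4], [5], and part (ii) is the refinement that we need.

**Lemma 2.** Let $t\ge0$.

(i) The interval $[t,t+1]$ contains a good instant.

(ii) If $s\in[t,t+1]$ and the agent is at the same node at times $s$ and $t+1$, then $[t,s]$ contains a good instant.

*Proof.* Let $a_j$ be the last instant of $[t,t+1]$ at which the agent is at node $j$. Let $a$ be the smallest $a_j$. The agent returns to the corresponding node at some time $b\in(a,a+1)$, and $b>t+1$ by the definition of $a$. Its motion during $[a,b]$ is therefore a closed walk through all the nodes. Thus $a$ is good, which proves (i), and also (ii) when $a\le s$.

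If $a>s$, the motion during $[s,t+1]$ is a closed walk through all the nodes, so $t$ is good. ∎

### C. A Necessary Condition on the Peaks

The next lemma is the key estimate. Suppose that the stock falls over a window beginning at a good instant. Then either another good instant follows at once, or the consumption is high until one does.

**Lemma 3.** Suppose that $0<h\le1$ and that $(a,a+h)$ contains no good instant. Let $\gamma=\min\{h,1/2\}$. For every target $i$,
$$\int_a^{a+h}f_i(z_i)\,dt\ \ge\ \gamma\big[1+I_i(z_i(a))-I_i(z_i(a+1))\big]+2(h-\gamma). \tag{7}$$

*Proof.* We drop the index $i$ and write $X=z(a)$, so that $z(a+s)\ge X-s$.

*Case 1: $X\ge h$.* For $h\le x\le X$, Lemma 1 gives
$$f(x-h)\le\Big(\frac{1-x}{1-x+h}\Big)^2f(x)\le(1-h)f(x).$$
Integrating over $[h,X]$ and using $(1-h)I(h)\ge h$, we obtain $I(X-h)\le(1-h)I(X)-h$. Hence
$$\int_a^{a+h}f(z)\,dt\ge I(X)-I(X-h)\ge h\,[1+I(X)].$$
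If $h>1/2$, then $1+I(X)\ge1/(1-h)>2$. Since $I\ge0$, (7) follows for both values of $\gamma$.

*Case 2: $X<h$.* Let $\theta$ be the supremum of the $s\in(0,h)$ for which the agent is at this target at time $a+s$. Set $\theta=0$ if there is no such $s$. The target is unobserved during $(a+\theta,a+h)$.

It is also unobserved during $(a+1,a+1+\theta)$. Otherwise the agent would be there at times $a+s$ and $a+s'+1$ with $0<s'\le s<h$. Lemma 2(ii) would then give a good instant in $[a+s',a+s]$.

Since the slack is never negative, these two absences imply
$$z(a+s)\ge h-s\quad(\theta\le s\le h),\qquad z(a+1)\ge\theta.$$
In particular, $\theta<1$.

Let $\Phi(x)=I(x)-x$ for $x\ge0$ and $\Phi(x)=0$ for $x<0$. By Lemma 1, $\Phi'$ is nondecreasing and $\Phi'(x)\ge2x$. Therefore
$$
\begin{aligned}
\int_a^{a+h}f(z)\,dt&\ge h+\int_0^\theta\Phi'(X-s)\,ds+\int_\theta^h\Phi'(h-s)\,ds\\
&=h+\Phi(X)+\Phi(h-\theta)-\Phi(X-\theta)\\
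&\ge h+I(X)-X+(h-\theta)^2-(X-\theta)^2.
\end{aligned}
$$
Let $\Delta$ be the left side of (7) minus its right side. Using $I(z(a+1))\ge\theta/(1-\theta)$, we get
$$\Delta\ge(1-\gamma)I(X)-X+(h-\theta)^2-(X-\theta)^2+\frac{\gamma\theta}{1-\theta}-(h-\gamma).$$
Either $\gamma=1/2$ or $X<\gamma<1/2$, so $(X-\gamma)(2X-1)\ge0$. Together with (6), this gives
$$(1-\gamma)I(X)-X\ge\frac{X(X-\gamma)}{1-X}\ge2X(X-\gamma).$$
Substituting and completing the square,
$$\Delta\ge(X+\theta-\gamma)^2+(h-\gamma)(h+\gamma-1-2\theta)+\frac{\gamma\theta}{1-\theta}-\theta^2.$$
If $h\le1/2$, the second term vanishes, and $\gamma\theta\ge\theta^2$ because $\theta\le h=\gamma$. If $h>1/2$, the second term equals $(h-\gamma-\theta)^2-\theta^2$, and the third is at least $2\theta^2$ because $4\theta(1-\theta)\le1$. In both cases $\Delta\ge0$. ∎

We can now state the main result of this section.

**Proposition 1.** Under Assumption 1, if a policy satisfies $\limsup_{t\to\infty}\Omega_i(t)\le P_i<\infty$ for all $i$, then
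$$\sum_{i=1}^M\rho_i(P_i)+\frac{D}{\max_iL_i(P_i)}\le1. \tag{8}$$

*Proof.* By continuity, it suffices to prove (8) with slightly larger levels. After discarding a transient, we may then assume $0<\Omega_i(t)\le P_i$ for all $t\ge0$. Each $\Omega_i$ is bounded away from zero, since it increases whenever it is below $\sqrt{Q_i/G_i}$. A change of time unit leaves (8) unchanged, so we may assume (4).

Let $r=\sum_ir_i$, and suppose that (8) fails. Then $1-D=r(1-\varepsilon)$ for some $\varepsilon>0$. Define
$$F=\sum_i\frac{r_i}{r}f_i(z_i),\qquad W=\sum_i\frac{r_i}{r}I_i(z_i),\qquad K(t)=1+W(t)-W(t+1).$$
The function $W$ is nonnegative and bounded. By (5), the total dwelling time in $[s,t]$ is
$$r\Big(\int_s^tF+W(t)-W(s)\Big). \tag{9}$$
If $a$ is good, the dwelling time in $[a,a+1]$ is at most $1-D$. Hence
$$K(a)\ge\int_a^{a+1}F+\varepsilon\qquad\text{for every good }a. \tag{10}$$

Let $K_*$ be the infimum of $K$ over the good instants, and let $\mu=\min\{K_*,2\}$. We claim that
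$$\int_a^tF\ge\mu\,(t-a)\qquad\text{for every good }a\text{ and every }t>a. \tag{11}$$
At a good instant $s$, the last inequality in (6) gives $F(s)\ge1+W(s)\ge K(s)\ge\mu$. The other instants of $(a,t)$ form at most countably many disjoint intervals $(a',a'+h)$ with $a'$ good. Each has $h\le1$ by Lemma 2(i). Averaging (7) with weights $r_i/r$ shows that the integral of $F$ over such an interval is at least $\gamma K(a')+2(h-\gamma)\ge\mu h$. This proves (11).

Now (10) and (11) give $K_*\ge\mu+\varepsilon$, which forces $\mu=2$. By (9) and (11), the long-run fraction of time spent dwelling is at least $2r$.

On the other hand, take any $t\ge1$, and let $a\le t\le a'$ be the nearest good instants on either side. By Lemma 2(i), $a'-a\le1$, so $[t,t+1]\subset[a,a+1]\cup[a',a'+1]$. The dwelling time in $[t,t+1]$ is thus at most $2(1-D)=2r(1-\varepsilon)$. This is a contradiction. ∎

**Remark 1.** The second term of (8) is not a lower bound on the fraction of time spent traveling. Consider two identical random walks, each observed in turn for a long time $s$. Then $L_i(P_i)=s+O(1)$ at the peak $P_i$, whereas the travel fraction is $D/(D+2s)$, about half of that term. Proposition 1 says that any such saving is paid for by additional sensing.

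## IV. THE PRICE OF A SINGLE VISIT PER CYCLE

### A. Bounds for a Given Network

We first give a sufficient dwelling time for one target. It is the time that would bring the variance from $P$ down to $B$ if the state were frozen during the visit.

**Lemma 4.** Let $0<B<P$ and $\tau=(1/B-1/P)/G_i$. Suppose that target $i$ is observed during an interval of length $\tau$ that repeats with period $T$, and possibly at other times. If $\tau\le T\le L_i(P)-L_i(B)$, then $\limsup_{t\to\infty}\Omega_i(t)\le P$.

*Proof.* Additional observations only lower the variance, so we ignore them. Let a visit start at time $0$. The information $\xi=1/\Omega_i$ obeys $\dot\xi=G_i\eta_i-m(\xi)$, where $m(\xi)=2A_i\xi+Q_i\xi^2$ is increasing.

Assume first that $\xi(0)=1/P$, and put $\tilde\xi(t)=\xi(t)+G_i\max\{\tau-t,0\}$ on $[0,T]$. Then $\tilde\xi(0)=1/B$ and $\dot{\tilde\xi}=-m(\xi)\ge-m(\tilde\xi)$. By comparison, $\tilde\xi$ dominates the unobserved solution starting from $1/B$. That solution is at least $1/P$ at time $T$, so $\Omega_i(T)\le P$.

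The variance increases on $[\tau,T]$ and is monotone on $[0,\tau]$. It is therefore at most $P$ throughout the first period and, by comparison, throughout all later periods. Finally, the difference between $\xi$ and any other positive solution $\hat\xi$ decays at rate $2A_i+Q_i(\xi+\hat\xi)\ge Q_i/P$. The conclusion thus holds for every initial condition. ∎

We say that the targets have *common dynamics* if $A_i=A$ and $Q_i=Q$ for all $i$. The precisions $G_i$ remain arbitrary. In this case, write
$$L=L_i,\qquad \frac1G=\sum_i\frac1{G_i},\qquad \rho(p)=\sum_i\rho_i(p)=\frac{2Ap+Q}{Gp^2}.$$
Let $P_0$ solve $\rho(P_0)=1$, and let $V,U>P_0$ be the unique solutions of
$$L(V)\big(1-\rho(V)\big)=D,\qquad\int_{P_0}^U(1-\rho)\,dL=D. \tag{12}$$

**Proposition 2.** Under Assumption 1, targets with common dynamics satisfy $V\le J^*\le J_1\le U$.

*Proof.* For a policy of finite cost $J$, Prop. 1 gives $\rho(J)+D/L(J)\le1$, so $J\ge V$.

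For the upper bound, follow the TSP tour and dwell for $(1/P_0-1/U)/G_i$ at target $i$. By (3) and (12), the period is $D+\int_{P_0}^U\rho\,dL=L(U)-L(P_0)$. Lemma 4 applies with $B=P_0$ and $P=U$. ∎

### B. Extremal Networks

The two ends of Prop. 2 can be approached on the same network. We use a compact *core* that needs almost all of the sensing, next to a *field* that accounts for almost all of the travel. Revisits allow the agent to return to the core between small portions of the field. For later use, we allow the core to have a larger process noise.

**Lemma 5.** Fix $A\ge0$, $0<Q\le Q_c$ and $G,D>0$. Let $L$ and $L_c$ be the growth times for $(A,Q)$ and $(A,Q_c)$, and let $\rho_c(p)=(2Ap+Q_c)/(Gp^2)$. Define $V$ and $U$ by
$$\rho_c(V)+\frac D{L(V)}=1,\qquad\int_0^U(1-\rho_c)_+\,dL_c=D,$$
where $x_+=\max\{x,0\}$. There is a sequence of complete networks with planar Euclidean travel times, in which $A_i=A$, $G_i=MG$ and $Q_i\in\{Q,Q_c\}$, such that the TSP lengths tend to $D$ and
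$$\limsup J^*\le V,\qquad\liminf J_1\ge U.$$

*Proof.* Let $k$ be even. The field is a $k^2\times k^2$ square grid with spacing $D/k^4$, and its targets have intensity $Q$. Its diameter is $O(k^{-2})$. Its shortest tour has length $D$, since a grid of even side has a Hamiltonian cycle.

The core consists of $n=k^5$ further targets with intensity $Q_c$. They lie on a segment of length $k^{-2}$ within distance $k^{-2}$ of the grid. Thus $M=k^5+k^4$, and the TSP length lies between $D$ and $D+O(k^{-2})$.

*A policy with revisits.* Fix $P>V$, and choose $0<T<L(P)$ with $\rho_c(P)+D/T<1$. For large $k$, define $B$ and $B_k$ by
$$L(P)-L(B)=T,\qquad L_c(P)-L_c(B_k)=T/k.$$
Cut the tour of the field into $k$ paths of $k^3$ targets each. The policy repeats $k$ rounds. In round $j$, the agent sweeps the core, dwelling for $(1/B_k-1/P)/(MG)$ at each target. It then follows path $j$, dwelling for $(1/B-1/P)/(MG)$ at each target, and returns to its starting point.

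By (3), the dwelling time in the core is at most $\rho_c(B_k)T/k$ per round. The dwelling time in the field is $O(k^{-2})$, and the travel time is at most $D/k+O(k^{-2})$. Since $B_k\to P$, a round takes less than $T/k$ for large $k$. Let the agent wait at its starting point so that each round takes exactly $T/k$. Lemma 4 applies with period $T/k$ in the core and period $T$ in the field. Hence $J^*\le P$ for all large $k$.

*Single-visit policies.* Consider such a policy with period $T$ and cost at most $P$. Choose the core target with the smallest dwelling time $\tau$. Its variance converges to a positive $T$-periodic solution $\bar\Omega\le P$ of (1) [1, Prop. 1]. Integrating (2) over a period gives $M\tau=\int_0^T\rho_c(\bar\Omega)\,dt$.

On the single interval during which this target is unobserved, we have $dt=dL_c(\bar\Omega)$. Consequently,
$$D\le T-n\tau=\int_0^T\Big(1-\frac nM\rho_c(\bar\Omega)\Big)dt\le\tau+\int_0^P\Big(1-\frac nM\rho_c\Big)_+dL_c.$$
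Also, $(n-1)\tau\le T-\tau\le L_c(P)$. If $J_1<P$ for infinitely many $k$, dominated convergence gives $D\le\int_0^P(1-\rho_c)_+\,dL_c$. Thus $P\ge U$. ∎

### C. Random-Walk Targets

For $x>0$, let $c(x)=(x+\sqrt{x^2+4})/2$. This is the positive solution of $c-1/c=x$, and $c(1)$ is the golden ratio.

**Proposition 3.** Under Assumption 1, let all targets be random walks, and let $\kappa=\max_iQ_i/\min_iQ_i$.

(i) Every closed walk through all the nodes with length $D'\le\beta D$ supports a single-visit policy of cost at most $c(\beta\kappa)J^*$. In particular,
$$J_1\le\frac{\kappa+\sqrt{\kappa^2+4}}2\,J^*.$$

(ii) For every $\kappa\ge1$, the constant $c(\kappa)$ is the smallest possible, even for planar Euclidean networks. For $\kappa=1$, it is the smallest possible even when all the targets are identical.

*Proof.* (i) Choose the units of variance and time so that $\sum_iQ_i/G_i=1$ and $\min_iQ_i=1$. For a policy of finite cost $J$, (8) reads $J^{-2}+D/J\le1$. Hence $J^*\ge V$, where $V>1$ solves $V-1/V=D$.

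Define $P>1$, $T$ and $B_i$ by
$$P+\frac1P-2=\kappa D',\qquad T=\frac{P-1}\kappa,\qquad B_i=P-Q_iT\ge1.$$
Follow the given walk, and dwell once at target $i$ for the time
$$\tau_i=\frac1{G_i}\Big(\frac1{B_i}-\frac1P\Big)=\frac{Q_iT}{G_iPB_i}. \tag{13}$$
These times sum to at most $T/P$, and $D'=T(1-1/P)$. The period is therefore at most $T=L_i(P)-L_i(B_i)$. By Lemma 4, the cost is at most $P$.

With $c=c(\beta\kappa)$, we have
$$cV+\frac1{cV}-2=\Big(c-\frac1c\Big)\Big(V-\frac1V\Big)+\frac{(V-c)^2}{cV}\ge\beta\kappa D\ge P+\frac1P-2.$$
Since $x+1/x$ increases for $x>1$, it follows that $P\le cV\le cJ^*$.

(ii) Apply Lemma 5 with $A=0$, $Q=1$ and $Q_c=G=D=\kappa$. Its equations become $V-1/V=\kappa$ and $U+1/U-2=\kappa^2$. Hence $V=c(\kappa)$ and $U=c(\kappa)^2$, so $\liminf J_1/J^*\ge c(\kappa)$. When $\kappa=1$, core and field targets have the same parameters. ∎

**Remark 2.** The dwelling times (13) are explicit and do not require knowing $D$. Christofides' algorithm [9] gives $\beta=3/2$, and $c(3/2)=2$. For random walks with $\kappa=1$, one therefore obtains in polynomial time a single-visit policy within a factor $2$ of the optimum over all policies.

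### D. Unstable Targets

For common dynamics with $A>0$, define
$$\nu=\frac{2AP_0}{Q},\qquad\lambda(\nu)=(1+\nu)\,e^{\nu/(1+\nu)}.$$
The parameter $\nu$ compares the variance growth caused by instability with that caused by noise, at the level $P_0$. Let $C(\nu)$ be the supremum of $J_1/J^*$ over all instances with common dynamics and this value of $\nu$.

**Proposition 4.** Under Assumption 1, for every $\nu>0$,
$$C(\nu)=\sup_{D>0}\frac UV,\qquad\lambda(\nu)\le C(\nu)\le\lambda(\nu)+1,$$
where $U$ and $V$ are given by (12). If $\nu\ge1$, then $C(\nu)=\lambda(\nu)$.

*Proof.* Choose units with $P_0=Q=1$. Then $G=1+\nu$ and $L(p)=\nu^{-1}\ln(1+\nu p)$, so $U$ and $V$ depend only on $\nu$ and $D$. The first identity follows from Prop. 2 and from Lemma 5 with $Q_c=Q$.

Put $x=(1+\nu U)/(1+\nu V)$ and $\lambda=\lambda(\nu)$. Equating the two expressions for $D$ in (12) and using (3) gives
$$\ln x=\ln\lambda-\frac{\nu}{(1+\nu)U}-\nu L(V)\rho(V). \tag{14}$$
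As $D\to\infty$, both $U$ and $V$ diverge and the last two terms vanish. Hence $U/V\to\lambda$, so $C(\nu)\ge\lambda$.

For every $D$, (14) gives $x\le\lambda$. Moreover,
$$L(V)(1-\rho(V))=D\ge\int_V^U(1-\rho)\,dL\ge(1-\rho(V))\big(L(U)-L(V)\big),$$
so $x\le1+\nu V$. Therefore
$$\frac UV=x+\frac{x-1}{\nu V}\le\lambda+1.$$

Now let $\nu\ge1$. We have
$$\ln\frac UV=\ln x+\ln\Big(1+\frac1{\nu V}\Big)-\ln\Big(1+\frac1{\nu U}\Big)\le\ln x+\frac1{\nu V}-\frac1{\nu U}.$$
Since $(1+s)\ln(1+s)/s$ is increasing and $V>1$, we also have $\nu^2VL(V)\rho(V)\ge\nu\ln(1+\nu)$. Combining these facts with (14),
$$\nu V\ln\frac U{\lambda V}\le1-\nu\ln(1+\nu)-\frac VU\cdot\frac{1+\nu+\nu^2}{1+\nu}.$$
For $\nu\ge5/4$, the right side is negative because $\nu\ln(1+\nu)>1$.

For $1\le\nu\le5/4$, the bound $e^{5/9}<7/4$ gives $U/V\le\lambda+1\le\frac94(1+\nu)$. Since $1+\nu+\nu^2\ge\frac34(1+\nu)^2$, the right side is at most $1-\ln2-1/3<0$. Thus $U<\lambda V$ in both cases. ∎

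**Remark 3.** If the drift coefficients differ, the ratio can be unbounded with three fixed targets. Take a path with two edges of length $d$. Give its ends drift $A>0$ and its center drift $A'\in(A,2A]$, with all $Q_i=G_i=1$. A single-visit policy leaves the center unobserved for at least $4d$, so $J_1\ge(e^{8A'd}-1)/(2A')$.

Now let the agent sweep back and forth, dwelling for one time unit at every passage through a node. The quadratic term in (1) bounds the variance after each visit by a constant independent of $d$. The absences last $2d+1$ at the center and $4d+3$ at the ends. Hence $J^*=O(e^{8Ad})$, and $J_1/J^*\to\infty$ as $d\to\infty$.

## V. NUMERICAL ILLUSTRATION

For random walks with common intensity $Q$, we have $P_0=(\sum_iQ/G_i)^{1/2}$. The network enters Prop. 2 only through $\delta=QD/P_0$, and (12) gives
$$\frac V{P_0}=\frac{\delta+\sqrt{\delta^2+4}}2,\qquad\frac U{P_0}=\frac{\delta+2+\sqrt{\delta^2+4\delta}}2.$$
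Table I evaluates these formulas.

**TABLE I.** Bounds for random walks with common process noise.

| $\delta$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Lower bound for all policies, $V/P_0$ | 1.005 | 1.051 | 1.618 | 10.099 | 100.010 |
| Single-visit guarantee, $U/P_0$ | 1.105 | 1.370 | 2.618 | 11.916 | 101.990 |
| Ratio $U/V$ | 1.100 | 1.303 | 1.618 | 1.180 | 1.020 |

The ratio tends to one when either sensing or travel dominates, in agreement with the limiting models of Section I. Revisits can help most at $\delta=1$, where the variance accumulated while traveling one tour equals $P_0$. Computing $\delta$ thus tells a designer how much a search over visiting sequences could gain, before any search is run.

## VI. CONCLUSION AND FUTURE WORK

For one agent and scalar targets that are not stable, we proved an inequality that couples the sensing requirements of the targets with the TSP length of the network. It gives the sharp worst-case loss of single-visit cycles for random walks, which is the golden ratio when the weighted process noise is uniform. For unstable targets with common dynamics, it reduces the worst case to a supremum in one variable, which we evaluated for $\nu\ge1$.

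We do not have a closed form for $C(\nu)$ when $0<\nu<1$, nor the sharp constants for a fixed number of targets. The proof of Prop. 1 uses the fact that one number describes the slack of a target. Whether a similar inequality holds for vector states, or for several agents, remains open.
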